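# LIMITS TO COMBINING TRUNCATED SAMPLES BY MAXIMUM LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

We ask the following question. A random sample of size $n$ from a continuous distribution $F$ on the line is combined with further samples, each truncated to a known interval. How much worse than the empirical distribution function of the first sample can Vardi's nonparametric maximum likelihood estimate (NPMLE) be? We show that correctly modelled truncated samples can make it almost completely wrong, even when it exists and is unique. We also determine how short the intervals must be for this to happen. If every interval has probability at least $\delta$, the worst expected Kolmogorov error is, up to absolute constant factors,
$$\min\{1,\ n^{-1/2}+n^{-1}\log(1/\delta)\}.$$
The number of truncated samples and their sizes are unrestricted. When the likelihood has no maximum, the estimate is understood as the limit of a maximizing sequence. The lower bound comes from a design in which biases arising at different scales add up. The upper bound combines a maximum principle for the likelihood equations with inequalities for stable polynomials.

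*Key words and phrases.* Nonparametric maximum likelihood, selection bias, double truncation, inconsistency, stable polynomials.

## 1. Introduction

Let $Y_1,\dots,Y_N$ be independent, with $Y_i$ drawn from
$$F_i=F(\,\cdot\mid I_i),\qquad i=1,\dots,N. \tag{1.1}$$
Here $F$ is an unknown continuous distribution on the line, and the *windows* $I_i$ are known intervals with $F(I_i)>0$. We call the list of windows the *design*. Observations with a common window form a sample. This is the selection bias model of Vardi (1985) with indicators of intervals as weight functions.

We assume throughout that the first $n\ge1$ observations are untruncated, and denote their empirical distribution function (EDF) by $\mathbb F$. We use the same letter for a distribution and its cumulative distribution function (cdf), and write $\|\cdot\|$ for the supremum norm on cdf's.

Vardi introduces his estimate $\hat F$ with three scientists, one of whom sees the whole range of the phenomenon under study. Suppose that this scientist has a great many colleagues, each with an instrument of limited range. By ignoring them she obtains an error of order $n^{-1/2}$. Their data are genuine and their ranges are known exactly. Is it safe for her to pool everything and compute $\hat F$?

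Let $R(n,\delta)$ be the supremum of $E\|\hat F-F\|$ over all continuous $F$ and all designs having $n$ untruncated observations, followed by any number of observations with $F(I_i)\ge\delta$. We prove that, uniformly in $n\ge1$ and $0<\delta\le1$,
$$R(n,\delta)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac{\log(1/\delta)}n\Big\}. \tag{1.2}$$
Thus pooling is not always safe. The NPMLE is uniformly consistent over these designs exactly when $\log(1/\delta)=o(n)$. It keeps the rate of the EDF exactly when $\log(1/\delta)=O(\sqrt n)$.

The asymptotic program in Section 8(iv) of Vardi's paper was carried out by Gill, Vardi and Wellner (1988). For a fixed number of samples in fixed proportions they proved efficiency, so in that setting additional samples do no harm to first order. Clémençon and Laforgue (2022) gave a Dvoretzky–Kiefer–Wolfowitz (DKW) inequality for $\hat F$, with constants depending on the number of samples and their overlaps. Micaletto (2026) gives finite-sample results for the associated normalizing constants.

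For truncated data the estimate goes back to Turnbull (1976); see also Efron and Petrosian (1999). When the windows are drawn from a fixed distribution, limit theorems were proved by Woodroofe (1985) for half-lines and, under regularity conditions, by de Uña-Álvarez and Van Keilegom (2021) for intervals. Neyman and Scott (1948) showed that many nuisance parameters can spoil maximum likelihood, and Meng and Xie (2014) discuss estimators that deteriorate with more data. We know of no earlier example of this under interval truncation, and of no earlier bound for $\hat F$ that is uniform over the designs in (1.2).

Section 2 contains the likelihood equations and a maximum principle for them. The lower bound is Theorem 1 of Section 3. In Section 4 we compare $\hat F$ with an unbiased estimate supplied by sufficiency (Theorem 2), and deduce (1.2). Section 5 collects some consequences and open points. Two lemmas are proved in the appendices.

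## 2. The likelihood equations and a maximum principle

Applying $F$ to the observations and windows, we may assume that $F$ is uniform on $[0,1]$ and that the windows are closed. We disregard the null event that two observations coincide or that one falls on an endpoint.

For a distribution $p$ on the pooled sample $T=\{Y_1,\dots,Y_N\}$, the likelihood is $\prod_i p(\{Y_i\})/p(I_i)$. Draw an arrow $i\to i'$ when $Y_{i'}\in I_i$. By Theorem 1 and Appendix A of Vardi (1985), there is a unique maximizer if and only if this graph is strongly connected; see also Xiao and Hudgens (2019). The criterion may equally be applied with whole samples as vertices.

In general, let $\mathcal C$ be the set of indices from which a directed path leads to 1. It contains $1,\dots,n$ and is strongly connected. *We define $\hat F$ to be the NPMLE based on the observations in $\mathcal C$.*

This is the limit of every maximizing sequence for the full likelihood. Indeed, a window outside $\mathcal C$ contains no observation from $\mathcal C$. Shrinking the masses of the points outside $\mathcal C$ proportionally to zero therefore leaves their factors unchanged and increases the product of the others.

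Write $G_i=G(\cdot\mid I_i)$ for any distribution $G$ with $G(I_i)>0$. The estimate $\hat F$ charges every $Y_i$, $i\in\mathcal C$, and Vardi's likelihood equations read
$$\sum_{i\in\mathcal C}\hat F_i(A)=\#\{i\in\mathcal C:\ Y_i\in A\}\qquad\text{for every set }A. \tag{2.1}$$

**LEMMA 1.** *Let $G$ and $H$ be cdf's, and suppose that $G-H$ attains its maximum at $t$. Then $G(t\mid I)\ge H(t\mid I)$ for every interval $I$ with $G(I)>0$ and $H(I)>0$.*

PROOF. If $t\notin I$, the two sides are equal. Otherwise split $I$ into $I^-=I\cap(-\infty,t]$ and $I^+=I\setminus I^-$. Maximality gives $G(I^-)\ge H(I^-)$ and $G(I^+)\le H(I^+)$. The result follows because $a/(a+b)$ is nondecreasing in $a$ and nonincreasing in $b$. □

In particular, if $G$ and $H$ have finite support and charge every $I_i$, $i\in\mathcal C$, then
$$n\|G-H\|\le\Big\|\sum_{i\in\mathcal C}(G_i-H_i)\Big\|. \tag{2.2}$$
For at an extremum of $G-H$ all the terms have the same sign, and $n$ of them equal $G-H$.

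## 3. The lower bound

**THEOREM 1.** *Let $F$ be uniform on $[0,1]$. There is an absolute constant $\gamma>0$, and for each $\alpha\in(0,1/4]$ a constant $C_\alpha$, with the following property. For all integers $n\ge1$ and $K\ge C_\alpha$ there is a design with*

- *$n$ untruncated observations,*
- *at most $4^{K+1}$ samples and at most $n^4e^{C_\alpha K}$ observations in all, and*
- *$F(I_i)\ge e^{-C_\alpha K}/n$ for every $i$,*

*such that, with probability at least $1-2^{-K}-\exp(-2\gamma^2K^2/n)$, a unique NPMLE exists and*
$$\hat F(\alpha)\ge\min\{\alpha+\gamma K/n,\ 1-\alpha\}. \tag{3.1}$$

Take $K=\lceil n/\gamma\rceil$ and let $n\to\infty$. Then an interval of probability $\alpha$ is estimated to have probability at least $1-\alpha$, except on an event of exponentially small probability.

The idea is as follows. A window with a long left part and a short right part compares the densities on the two parts. The fitted count in its right part is a convex function of their log ratio. Sampling noise, passed through this convex function, shifts the likelihood equations by a fixed fraction of one observation. We arrange $K$ scales of windows so that these shifts add, while the information that they carry about the ratio of the two ends of $[0,1]$ stays bounded.

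**The constants.** Choose the following, in order.

1. Take $c_0\ge1$ such that every binomial distribution with variance at least $c_0/2$ has all its atoms at most $2^{-10}$. Put $\gamma=10^{-5}/c_0$ and $\lambda=\gamma^{-1}\log64$.
2. Take $\theta\ge e^\lambda/\lambda$ such that $e^{-2\theta}\le\alpha^2/2$. In particular $\theta\ge1$ and $2\theta\ge\lambda$.
3. Put $q=e^{-2\theta}/10$. Take an integer $m_*$ such that $c=m_*q(1-q)\in[c_0,2c_0]$.
4. Take $\varepsilon>0$ such that $4m_*\varepsilon e^{2\theta}\le\gamma$.

None of these depends on $n$ or $K$. Put $l_j=\alpha^2\varepsilon^j/(2n)$ for $j\ge0$.

**The design.** Divide $[0,1]$ into consecutive intervals $B_u$, called *blocks*, indexed by the multiples $u$ of $2^{-2K}$ in $[0,1]$. Let $B_0=[0,\alpha]$. If $u$ is an odd multiple of $2^{-j}$, $j\ge1$, let $B_u$ have length $l_j$. The last block $B_1$ takes the remaining length, which exceeds $1/2$. The common endpoint of two adjacent blocks is called a *cut*.

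An *edge of level $j$*, $0\le j\le2K$, is a pair $e=(u,v)$ of consecutive multiples of $2^{-j}$. The edges form a binary tree under bisection. For $j\ge1$ let $I_e$ be the interval made up of

- the final piece of $B_u$ of length $(1-q)l_j$,
- all the blocks strictly between $B_u$ and $B_v$, and
- the initial piece of $B_v$ of length $ql_j$.

Take $m_j$ observations with window $I_e$, where
$$m_j=m_*\quad(1\le j\le K),\qquad m_{2K}=2^Km_*,\qquad m_j=0\quad\text{otherwise}.$$
Let $N'$ be the number of observations so far, including the $n$ untruncated ones, and put $\eta=ql_{2K}/(10N')$. Finally, for every $u$, take $M=\lceil2K/\eta^2\rceil$ observations with window $B_u$. These *block samples* fix the shape of $\hat F$ within each block. The design has the sizes stated in the theorem.

**The noise.** Put $c_j=m_jq(1-q)$, $\sigma_{2K}=c_{2K}$ and $\sigma_j=c_j+\sigma_{j+1}/2$. Then
$$\sigma_0=c,\qquad \sigma_j=2c\quad(1\le j\le K).$$
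For the sample belonging to $e=(u,v)$, let $X_e$ be the number of observations in $B_v$. Let $S_e$ be the number in the blocks strictly between $B_u$ and $B_v$. Note that $EX_e\le m_jq$. Define
$$\xi_e=X_e-EX_e,\qquad \zeta_e=\xi_e+\tfrac12(\zeta_{e'}+\zeta_{e''}),\qquad d_e=\tfrac12(\zeta_e-\zeta_{e^*}).$$
Here $e',e''$ are the children of $e$ and $e^*$ is its sibling. At level $2K$ we put $\zeta_e=\xi_e$, and $d_e$ is not defined at the root.

Each of the $4^K$ cuts is spanned by one edge of each level. When a cut is fixed, we index the quantities belonging to these edges by their levels.

**LEMMA 2.** *For large $K$, the following statements all hold with probability at least $1-2^{-K}$.*

*(a) For every cut, $|d_j|\ge1/4$ for at least half of the indices $j=1,\dots,K$.*

*(b) For every cut,*
$$\sum_{j\ge1}(d_j-\theta\sigma_j)_+\le\gamma K,\qquad \sum_jS_j\le\gamma K,\qquad \zeta_0\le\theta c+\gamma K.$$

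*(c) Every sample of level $2K$ has observations in both of its blocks. The EDF of every block sample is within $\eta$ of its true cdf.*

The proof is in Appendix A.

PROOF OF THEOREM 1. We work on the event of Lemma 2, intersected with the event $\mathbb F(\alpha)\ge\alpha-\gamma K/n$. By Hoeffding's inequality, the intersection has the required probability.

*Step 1 (existence).* By (c), each block sample has observations in each of the end pieces used above, since these have conditional probability at least $ql_{2K}>\eta$. Hence the block samples and the samples of level $2K$ form a chain with arrows in both directions. Every other sample has an arrow to some block sample and an arrow from some block sample. The graph is strongly connected, so a unique NPMLE exists.

*Step 2 (reduction to the blocks).* For a distribution $G$ and a cut $\tau$, let
$$D(G,\tau)=\sum\nolimits'\big\{G_i((\tau,1])-\mathbf 1[Y_i>\tau]\big\},$$
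where the sum runs over the $N'$ observations outside the block samples. A window without $\tau$ in its interior contributes zero. Thus (2.1) gives $D(\hat F,\tau)=0$.

Let $\bar F$ spread the mass $\hat F(B_u)$ uniformly over $B_u$, for each $u$. Apply (2.1) to an end piece $A$ of $B_u$. It shows that $\hat F(A\mid B_u)$ differs by at most $N'/M\le\eta$ from the frequency of $A$ in the block sample. By (c),
$$\left|\frac{\hat F(A)}{\bar F(A)}-1\right|\le\frac{2\eta}{ql_{2K}}=\frac1{5N'}.$$
All the sets occurring in $D$ are unions of blocks and end pieces. Replacing $\hat F$ by $\bar F$ therefore changes each term by at most $1/N'$, and
$$D(\bar F,\tau)\le1\qquad\text{for every cut }\tau. \tag{3.2}$$

*Step 3 (a comparison distribution).* Give the root a value $x_0\in[-2\theta,2\theta]$, to be chosen in Step 5. For $e$ of level $j\ge1$ put
$$x_e=\tfrac12x_{\mathrm{parent}(e)}+[d_e/\sigma_j],$$
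where $[\,\cdot\,]$ denotes the nearest point of the interval from $-\theta$ to $\theta$. Then $|x_e|\le2\theta$, and the values of two siblings add up to that of their parent. So there are numbers $h_u$, with $h_0=0$, such that $x_e=h_v-h_u$ for every edge $e=(u,v)$. Let $G$ have density proportional to $e^{h_u}$ on $B_u$.

Consider an edge $(u,v)$ of level $j$. Between $B_u$ and $B_v$ there are at most $2^{k-1}$ blocks of length $l_{j+k}$, and on each of them $h\le h_u+2\theta k$. Their total unnormalized mass is at most
$$l_je^{h_u}\sum_{k\ge1}2^{k-1}(\varepsilon e^{2\theta})^k\le2\varepsilon e^{2\theta}l_je^{h_u}. \tag{3.3}$$
Put $\varphi(x)=qe^x/(1-q+qe^x)$. If $e$ has level $j\ge1$ and spans $\tau$, then (3.3) gives
$$G((\tau,1]\mid I_e)\ge\varphi(x_e)-4\varepsilon e^{2\theta}. \tag{3.4}$$
At level $2K$ there are no intermediate blocks, and the last term can be omitted.

On $[-2\theta,2\theta]$ we have $\varphi\le1/10$. Hence $\varphi''=\varphi(1-\varphi)(1-2\varphi)$ is positive there, and it is at least $q/4$ on $[-1,1]$. It follows that
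$$m_j\varphi(x)\ge m_jq+c_jx+\tfrac18c_j\min(x^2,1),\qquad |x|\le2\theta. \tag{3.5}$$

*Step 4 (the shifts add up).* Fix a cut $\tau$, and let $\Delta$ be the contribution of the edge samples to $D(G,\tau)$. By (3.4), (3.5) and the choice of $\varepsilon$,
$$\Delta\ge\sum_{j=1}^{2K}(c_jx_j-\xi_j)+\frac c8\sum_{j=1}^K\min(x_j^2,1)-\sum_jS_j-\gamma K. \tag{3.6}$$

The first sum telescopes. With $\Phi_j=\sigma_jx_j-\zeta_j$, the definitions give
$$c_jx_j-\xi_j=\Phi_j-\Phi_{j+1}-\big(d_{j+1}-\sigma_{j+1}[d_{j+1}/\sigma_{j+1}]\big),\qquad 0\le j<2K.$$
The left side vanishes for $j=0$ and equals $\Phi_{2K}$ for $j=2K$. By (b), the first sum in (3.6) is therefore at least
$$cx_0-\zeta_0-\sum_{j\ge1}(d_j-\theta\sigma_j)_+\ge-3\theta c-2\gamma K.$$

For the second sum, suppose that $j\le K$ and $|d_j|\ge1/4$. Then $|x_j-x_{j-1}/2|\ge1/(8c)$, so one of $|x_j|$ and $|x_{j-1}|$ is at least $1/(12c)$. By (a), at least $K/4-1\ge K/5$ of the numbers $|x_1|,\dots,|x_K|$ are this large. The second term of (3.6) is thus at least $K/(5760c)\ge8\gamma K$.

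Altogether, for large $K$, every cut and every permitted $x_0$,
$$\Delta\ge4\gamma K-3\theta c\ge3\gamma K. \tag{3.7}$$

*Step 5 (the maximum principle).* By (3.3), the blocks between $B_0$ and $B_1$ have unnormalized mass at most $l_0$. Their $G$-mass is therefore at most $1/n$. For $x_0=2\theta$ we have $G(\alpha)\le\alpha$. For $x_0=-2\theta$ we have $G(\alpha)\ge\alpha/(\alpha+\alpha^2)\ge1-\alpha$. By continuity, we can choose $x_0$ so that $G(\alpha)$ equals the right side of (3.1).

At every cut we then have $G(\tau)\le\alpha+(\gamma K+1)/n$ and $\mathbb F(\tau)\ge\alpha-\gamma K/n$. Hence, for large $K$,
$$D(G,\tau)=\Delta+n\{\mathbb F(\tau)-G(\tau)\}\ge\gamma K-1>1. \tag{3.8}$$

Suppose that $\hat F(\alpha)=\bar F(\alpha)<G(\alpha)$. The function $G-\bar F$ is linear on each block, so it attains its positive maximum at a cut $\tau$. Lemma 1 gives $D(\bar F,\tau)\ge D(G,\tau)$, which contradicts (3.2) and (3.8). □

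## 4. Sufficiency and the upper bound

The pooled sample $T$ is sufficient, as in Section 6 of Vardi (1985). Given $T$, the vector $(Y_1,\dots,Y_N)$ is uniform over the *matchings*, that is, the orderings $(y_1,\dots,y_N)$ of $T$ with $y_i\in I_i$ for all $i$. This is the distribution used for permutation tests by Efron and Petrosian (1999) and studied by Diaconis, Graham and Holmes (2001).

Write $P^*$ and $E^*$ for probability and expectation given $T$. Put
$$\mu_i=P^*(Y_i\in\cdot\,),\qquad \tilde F=\mu_1=E^*\mathbb F.$$
Then $\tilde F$ is an unbiased estimate of $F$. By Jensen's inequality it is at least as good as $\mathbb F$ for every convex loss.

EXAMPLE. Let $T$ consist of three points. Suppose that one observation is untruncated, one window covers the first two points, and one covers the last two. There are three matchings, and $\tilde F$ has masses $(1/3,1/3,1/3)$. The NPMLE has masses $(a,1-2a,a)$ with $a=(3-\sqrt5)/2=0.382\ldots$.

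Comparing $\hat F$ with $\tilde F$ amounts to comparing a scaled matrix with ratios of permanents. Related comparisons, under other assumptions, appear in Hájek (1964), McCullagh (2014) and Liang and Han (2025). The use of stable polynomials to relate scaling and permanents is due to Gurvits (2008).

**THEOREM 2.** *There is an absolute constant $C$ with the following property. Let $F$ be continuous and $0<\delta\le1$. Consider any design of intervals with $n\ge1$ untruncated observations, in which $F(I_i)\ge\delta$ for all but $r$ indices $i$. Then, for $u\ge0$,*
$$P\big\{n\|\hat F-\tilde F\|>r+C\log(2/\delta)+64u\big\}\le e^{-u}, \tag{4.1}$$
*and*
$$E\|\hat F-F\|\le E\|\mathbb F-F\|+\frac{r+C\log(2/\delta)}n. \tag{4.2}$$

Let $\epsilon_i$ be the total variation distance between $\mu_i$ and $\tilde F_i=\tilde F(\cdot\mid I_i)$, with $\epsilon_i=0$ if $\tilde F(I_i)=0$. The main point is that windows with a substantial common part have bounded total $\epsilon_i$, however many of them there are.

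**LEMMA 3.** *Fix $T$. Let $\mathcal A\subset\{2,\dots,N\}$ have $m\ge1$ elements, and suppose that $J\subset I_i$ for all $i\in\mathcal A$.*

*(a) If $I_i\subset Q$ for all $i\in\mathcal A$, and $\tilde F(J)>0$, then*
$$\sum_{i\in\mathcal A}\epsilon_i\le131\,\{\tilde F(Q)/\tilde F(J)\}^4.$$

*(b) If $H=\bigcap_{i\in\mathcal A}I_i$, then*
$$2m\tilde F(J)\ge\Big\{\sum_{i\in\mathcal A}\mu_i(J)-1\Big\}\tilde F(H).$$

The proof is in Appendix B.

PROOF OF THEOREM 2. The windows outside $\mathcal C$ contain only points outside $\mathcal C$, and so they use up these points in every matching. Hence $\sum_{i\in\mathcal C}\mu_i$ equals the right side of (2.1).

If $i\in\mathcal C$, shifting the observations along a simple path from $i$ to 1 produces a matching that assigns $Y_i$ to index 1. Thus $\tilde F(I_i)>0$. By (2.1) and (2.2),
$$n\|\hat F-\tilde F\|\le\Big\|\sum_{i\in\mathcal C}(\mu_i-\tilde F_i)\Big\|\le\sup_t\sum_{i:\,t\in I_i}\epsilon_i. \tag{4.3}$$
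The indices $i\le n$ have $\epsilon_i=0$, and the $r$ exceptional indices contribute at most $r$.

Assign each remaining index $i$ to a longest dyadic interval $J\subset I_i$. Then $|I_i|<4|J|$, so that $P(Y_i\in J)>1/4$. Let $\mathcal A_J$ be the set of indices assigned to $J$.

*The contribution of one set $\mathcal A_J$.* Order $\mathcal A_J$ in two ways: by increasing left endpoint, and by decreasing right endpoint. For either order, let $Z_k$ be the number of the first $k$ observations that fall in $J$. Let $\Xi_J$ be the maximum of $k/8-Z_k$ over $0\le k\le|\mathcal A_J|$ and over both orders.

Since $e^{1/8}(3+e^{-1})/4<1$, the sequence $\exp(k/8-Z_k)$ is a supermartingale. The maximal inequality gives
$$P(\Xi_J>z)\le2e^{-z},\qquad Ee^{\Xi_J/2}\le4. \tag{4.4}$$
The variables $\Xi_J$ are independent, because they depend on disjoint sets of observations.

Now fix $T$ and put $k=\lceil16(E^*\Xi_J+1)\rceil$. If $|\mathcal A_J|\le2k$, the set contributes at most $2k$. Otherwise, for each order,
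$$E^*Z_k-1\ge k/8-E^*\Xi_J-1\ge k/16.$$
Let $H'$ and $H''$ be the intersections of the first $k$ windows in the two orders. Lemma 3(b) shows that each has $\tilde F$-mass at most $32\tilde F(J)$.

Every window that is not among the first $k$ in either order lies in $Q=H'\cup H''$, and $\tilde F(Q)\le64\tilde F(J)$. If $\tilde F(J)=0$, these windows have $\epsilon_i=0$. If $\tilde F(J)>0$, Lemma 3(a) applies to them. In all cases
$$\sum_{i\in\mathcal A_J}\epsilon_i\le2k+131\cdot64^4\le32E^*\Xi_J+C_1, \tag{4.5}$$
where $C_1$ is an absolute constant.

*Summing over scales.* The intervals $J$ that occur have lengths $2^{-j}$ with $0\le j\le L=\lfloor\log_2(4/\delta)\rfloor$. If a window assigned to $J$ contains $t$, then $J$ is at most three places from the dyadic interval of the same length that contains $t$.

Thus each $t$ involves a list of at most $7(L+1)$ intervals $J$, and there are at most $2^L$ such lists. Let $V$ be the maximum, over the lists, of $\sum_JE^*\Xi_J$. By Jensen's inequality, independence and (4.4),
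$$Ee^{V/2}\le2^L4^{7(L+1)}.$$
By (4.3) and (4.5),
$$n\|\hat F-\tilde F\|\le r+7C_1(L+1)+32V.$$
Markov's inequality now gives (4.1). Integrating it, and using $E\|\tilde F-F\|\le E\|\mathbb F-F\|$, gives (4.2) after an increase of $C$. □

**COROLLARY.** *Relation (1.2) holds, with absolute constants, for all $n\ge1$ and $0<\delta\le1$.*

PROOF. The upper bound follows from (4.2) with $r=0$ and the DKW inequality
$$P(\|\mathbb F-F\|>z)\le2e^{-2nz^2}$$
(Massart, 1990).

The design with no truncated observations gives a lower bound of order $n^{-1/2}$. This suffices unless $\log(1/\delta)$ exceeds a large absolute multiple of $\sqrt n$. In that case apply Theorem 1 with $\alpha=1/4$ and
$$K=\lfloor\{\log(1/\delta)-\log n\}/C_{1/4}\rfloor.$$
Then $K\asymp\log(1/\delta)$, all windows have probability at least $\delta$, and (3.1) holds with probability at least $1/2$. □

## 5. Some additional remarks

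(i) *A DKW inequality.* The DKW and Jensen inequalities give $E\exp(n\|\tilde F-F\|^2)\le3$. So, when all windows have probability at least $\delta$, (4.1) yields
$$P\Big\{\|\hat F-F\|>\sqrt{\frac un}+\frac{C\log(2/\delta)+64u}n\Big\}\le4e^{-u}.$$

(ii) *Designs with limited overlap.* Suppose that no point lies in more than $k$ distinct windows. Apply Lemma 3(a) to each truncated sample, with $J=Q$ equal to its window. Then (4.3) gives $\|\hat F-\tilde F\|\le131k/n$ for every data set, however short the windows are. In the design of Theorem 1 no point lies in more than $2K+5$ windows. Hence the worst risk over this class of designs has order $\min\{1,n^{-1/2}+k/n\}$.

(iii) *Random windows.* Suppose that $N_0$ independent copies of $(Y,I)$ are generated, with $Y\sim F$ independent of the interval $I$, and that a pair is seen only if $Y\in I$. Conditionally on the observed windows, this is model (1.1). The expected number of observed windows with $F(I)<1/N_0$ is at most one.

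Let $\pi$ be the probability that $I$ is the whole line, and suppose that $\pi N_0\to\infty$. Theorem 2, with $\delta=1/N_0$, gives
$$\|\hat F-F\|=O_P\Big(\frac1{\sqrt{\pi N_0}}+\frac{\log N_0}{\pi N_0}\Big).$$
Nothing else is assumed about the law of $I$, which may vary with $N_0$.

(iv) *What is not proved.* Our constants are far from the best possible. The upper bound uses the untruncated sample, and it uses the fact that the weight functions are indicators of intervals. We claim nothing for other weights. Theorem 1 shows that $s$ samples can cause an error of order $\min\{1,(\log s)/n\}$. Whether $\log s$ can replace $\log(2/\delta)$ in Theorem 2 remains open.

## APPENDIX A. Proof of Lemma 2

(a) Fix a cut, and condition on $X_e$ for all edges that do not span it. Reveal the remaining variables in the order $X_{2K},\dots,X_1$. Then $2d_j$ is $X_j$ plus a quantity already known. So $|d_j|<1/4$ for at most one value of $X_j$.

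For $j\le K$, the variable $X_j$ is binomial with success probability between $q(1-2\varepsilon)$ and $q$. Its variance is at least $c_0/2$. Hence the conditional probability that $|d_j|<1/4$ is at most $2^{-10}$.

The probability that this happens for more than $K/2$ indices is at most $2^K2^{-5K}$. Summing over the cuts gives $4^{-K}$.

(b) We use Bennett's (1962) bound. If $W$ is a sum of independent centred variables bounded by 1 in absolute value, then $Ee^{\lambda W}\le\exp(e^\lambda\operatorname{Var}W)$. If $\operatorname{Var}W\le\sigma$, our choices of $\theta$ and $\lambda$ give
$$P(W>\theta\sigma+\gamma K)\le64^{-K}. \tag{A.1}$$

The variables $\xi_e$ are independent. Those of level $j$ are identically distributed, with variance at most $c_j$. By induction $\operatorname{Var}\zeta_j\le\sigma_j$, and so $\operatorname{Var}d_j\le\sigma_j$.

For a fixed cut the $d_j$ are uncorrelated. Indeed, if $j<k$ and $e$ is the spanning edge of level $k$, then $d_j$ depends on the subtrees at $e$ and $e^*$ only through $\zeta_e+\zeta_{e^*}$, and does so linearly. This sum is uncorrelated with $\zeta_e-\zeta_{e^*}$.

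Let $A\subset\{1,\dots,2K\}$. In $W=\sum_{j\in A}d_j$, a variable $\xi_e$ of level $k$ has a coefficient of absolute value at most $\sum_{j\le k}2^{j-k-1}\le1$. Each $\xi_e$ is a sum of centred Bernoulli variables, so (A.1) applies with $\sigma=\sum_{j\in A}\sigma_j$.

There are $16^K$ choices of the cut and of $A$. Hence the first inequality of (b) fails with probability at most $4^{-K}$. By (A.1) with $W=\zeta_0$, the third fails with probability at most $64^{-K}$.

For the second inequality, $\sum_jS_j$ counts the successes in $Km_*$ independent trials, each of probability at most $2\varepsilon$. Thus
$$E\exp\Big(\lambda\sum_jS_j\Big)\le\exp(2Km_*\varepsilon e^\lambda)\le2^K.$$
The probability of failure at some cut is at most $4^K2^K64^{-K}=8^{-K}$.

(c) Since $m_*q\ge1$, the first statement fails with probability at most $2\cdot4^K\exp(-2^K)$. By the DKW inequality, the second fails with probability at most $2(4^K+1)e^{-4K}$.

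For large $K$ all these bounds add up to less than $2^{-K}$. □

## APPENDIX B. Proof of Lemma 3

**Stable polynomials.** A polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane. There it satisfies $\operatorname{Im}(\partial_vf/f)\le0$ for each variable $v$.

We use the following standard facts (Wagner, 2011). Differentiating in a nonnegative direction, identifying variables, or fixing a variable at a real value turns a stable polynomial into a stable polynomial or zero. Also, if $f$ is stable, has real coefficients, and has degree at most one in each variable, then at all real points
$$f\,\partial_v\partial_{v'}f\le\partial_vf\,\partial_{v'}f \tag{B.1}$$
(Brändén, 2007, Theorem 5.6).

Introduce variables $w_y$, $y\in T$, and $u_i$, $i\in\mathcal A$. Write $\partial_A=\sum_{y\in A\cap T}\partial/\partial w_y$, and put
$$g=\prod_{i\in\mathcal A}(1+u_i\partial_{I_i\setminus J})\prod_{i\notin\mathcal A\cup\{1\}}\partial_{I_i}\ \prod_{y\in T}w_y.$$
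This polynomial is nonzero, because a matching exists. It has nonnegative coefficients, is homogeneous of degree $m+1$, and has degree at most one in each variable. It is stable, since a zero of $(1+u\partial_A)f$ would put $\partial_Af/f=-1/u$ in the upper half-plane.

Subscripts $y,z$ will denote derivatives in $w_y,w_z$, and a superscript $(i)$ will mean that $u_i$ is set to zero. After these operations we evaluate at
$$u_i=1,\qquad w_y=x\,\mathbf 1[y\in J].$$
This gives polynomials in the single variable $x$, with only real nonpositive roots unless they vanish identically. Write $\langle f\rangle=\int_0^\infty e^{-x}f(x)\,dx$.

Since $\langle x^k\rangle=k!$ counts the ways of assigning $k$ points of $J$ to $k$ indices in $\mathcal A$, expansion of the first product in $g$ shows that
$$\begin{aligned}
\langle g_y\rangle&=Z\tilde F(\{y\}),\\
\langle g_y^{(i)}\rangle&=Z\,P^*(Y_1=y,\ Y_i\in J),\\
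\langle g_{yz}^{(i)}\rangle&=Z\,P^*(Y_1=y,\ Y_i=z)\qquad(z\in I_i),
\end{aligned} \tag{B.2}$$
where $Z$ is the number of matchings. Also $g(0)=0$, so integration by parts gives $\langle g\rangle=\langle g'\rangle=Z\tilde F(J)$.

**Three preliminary facts.** Let $f$ be one of $g,g_y,g_{yz}$, not identically zero as a polynomial in $x$. Let $E_f$ denote expectation for the density $e^{-x}f(x)/\langle f\rangle$ on $(0,\infty)$. Write $a_f$ and $v_f$ for its mean and variance.

First,
$$v_f\le a_f^2,\qquad v_f\le1+\deg f. \tag{B.3}$$
The former holds for every log-concave density on $(0,\infty)$ (Barlow, Marshall and Proschan, 1963). For the latter, write $f$ as a multiple of $\prod_{j=1}^d(x+\rho_j)$ with $\rho_j\ge0$. Then
$$t^{d+1}\int_0^\infty e^{-tx}f(x)\,dx\ \propto\ \int_0^\infty e^{-x}\prod_j(x+t\rho_j)\,dx.$$
The right side is log-concave in $t>0$, being a marginal of a log-concave function (Prékopa, 1973). The second derivative of its logarithm at $t=1$ is $v_f-d-1$.

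Second, for each original variable $v$,
$$\partial_vf/f\ \text{ is nonincreasing in }x,\qquad x\,\partial_vf/f\ \text{ is nondecreasing in }x. \tag{B.4}$$
Indeed, before evaluation the ratio is nonincreasing in every variable by (B.1), and it is homogeneous of degree $-1$.

A nondecreasing ratio of densities implies stochastic ordering. So if $f$ and $f_z$ are both nonzero, (B.4) gives
$$E_{f_z}\psi\le E_f\psi\le E_{f_z}(x\psi)/a_{f_z}\qquad\text{for nondecreasing }\psi. \tag{B.5}$$
With (B.3), this yields $a_{f_z}\le a_f\le2a_{f_z}$.

Third, interchanging $Y_1$ and $Y_i$ permutes the matchings in which $Y_1\in I_i$. Hence
$$P^*(Y_i\in J,\ Y_1\in I_i)=\tilde F(J),\qquad i\in\mathcal A. \tag{B.6}$$
Let $U=\#\{i\in\mathcal A:Y_i\in J\}$. The counting that gave (B.2) also gives
$$a_{g_y}=1+E^*(U\mid Y_1=y).$$

**Proof of (b).** Let $y,y'$ be atoms of $\tilde F$. We claim that $xg_y/g_{y'}$ is nondecreasing. If $g\not\equiv0$ after evaluation, this follows from (B.4). In general, add a positive constant to all the evaluated $w$'s. Then $g>0$ and the proof of (B.4) still applies. Letting the constant tend to zero proves the claim.

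By stochastic ordering and (B.3), $a_{g_{y'}}\le2a_{g_y}$. Averaging over $y'$ gives
$$E^*(U\mid Y_1=y)\ge(E^*U-1)/2.$$
Since $H\subset I_i$, summing (B.6) over $i\in\mathcal A$ gives
$$m\tilde F(J)\ge E^*\big(U\,\mathbf 1[Y_1\in H]\big)\ge\tilde F(H)(E^*U-1)/2.$$
This is (b). □

**Proof of (a).** Put $\beta=\tilde F(J)/\tilde F(Q)$ and $\omega=32/\beta^2$. Now $g\not\equiv0$. We consider only those $g_y$ and $g_{yz}$ that are not identically zero. By (B.1), $g_{yz}\not\equiv0$ implies $g_y\not\equiv0$ and $g_z\not\equiv0$.

By (B.6), $E^*(U\mid Y_1\in Q)\ge\beta m$. Hence $a_g\ge\max_ya_{g_y}\ge\beta m$. For $f=g_y$ or $f=g_{yz}$ we then have $a_f\ge\beta m/4$ and $v_f\le2m$. Thus
$$v_f/a_f^2\le\omega/m. \tag{B.7}$$

CLAIM 1. $\ \langle g\rangle\langle g_{yz}\rangle\le(1+\omega/m)\langle g_y\rangle\langle g_z\rangle$.

Put $s_1=g_y/g_{yz}$ and $s_2=g_z/g_{yz}$, and let $E=E_{g_{yz}}$. By (B.4), each $s_k$ is nondecreasing and each $s_k/x$ is nonincreasing. Two applications of stochastic ordering give
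$$\frac{E(s_1s_2)}{Es_1\,Es_2}\le\frac{E(xs_2)}{Ex\,Es_2}\le\frac{Ex^2}{(Ex)^2}\le1+\frac\omega m.$$
Since $g/g_{yz}\le s_1s_2$ by (B.1), the claim follows.

CLAIM 2. *Put $b_i(f)=\langle f^{(i)}\rangle/\langle f\rangle\in[0,1]$. For $f=g$ or $f=g_y$,*
$$\sum_{i\in\mathcal A}|b_i(f)-b_i(f_z)|\le1+\omega.$$

Let $\pi_i=\partial_{u_i}f/f$ and $\pi_i^z=\partial_{u_i}f_z/f_z$. These functions of $x$ take values in $[0,1]$, and
$$1-b_i(f)=E_f\pi_i,\qquad 1-b_i(f_z)=E_{f_z}\pi_i^z.$$
By (B.1), $\pi_i\ge\pi_i^z$. Euler's identity for homogeneous polynomials and (B.4) give
$$\sum_i(\pi_i-\pi_i^z)=1+x\frac d{dx}\log\frac{f_z}f\le1. \tag{B.8}$$

It remains to change the distribution of $x$. Write $a=a_{f_z}$. Since $\pi_i\le1$ is nonincreasing and $x\pi_i$ is nondecreasing,
$$|\pi_i(x)-\pi_i(a)|\le|x-a|/a.$$
By (B.5) and (B.7),
$$0\le E_{f_z}\pi_i-E_f\pi_i\le a^{-1}E_{f_z}\big[(a-x)\{\pi_i(x)-\pi_i(a)\}\big]\le\omega/m.$$
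Summing over $i$ and adding (B.8) proves the claim.

To finish, put
$$\nu(z)=\tilde F(\{z\})\,\mathbf 1[z\in Q]/\tilde F(J),\qquad \beta_i=\tilde F(J)/\tilde F(I_i).$$
The measure $\nu$ has total mass $1/\beta$, and $\tilde F_i(\{z\})=\beta_i\nu(z)\le\nu(z)$ for $z\in I_i$. By (B.2) and (B.6),
$$\beta_i=\sum_y\tilde F_i(\{y\})\,b_i(g_y).$$
Claim 2 therefore gives $\sum_i|\beta_i-b_i(g)|\le(1+\omega)/\beta$. Two more applications of it give
$$\sum_i|b_i(g_{yz})-\beta_i|\le3(1+\omega)/\beta. \tag{B.9}$$

For $z\in I_i$, (B.2) and Claim 1 show that
$$P^*(Y_1=y,\ Y_i=z)\le(1+\omega/m)\,\tilde F(\{y\})\,\nu(z)\,b_i(g_{yz}).$$
The left side is zero if $g_{yz}\equiv0$. Subtract $\tilde F(\{y\})\nu(z)\beta_i$ and sum over $y$. Since $\epsilon_i=\sum_z\big(\mu_i(\{z\})-\tilde F_i(\{z\})\big)_+$, we obtain
$$\epsilon_i\le\sum_{y,z:\ g_{yz}\not\equiv0}\tilde F(\{y\})\,\nu(z)\big\{|b_i(g_{yz})-\beta_i|+\omega/m\big\}.$$
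Finally, by (B.9),
$$\sum_{i\in\mathcal A}\epsilon_i\le\frac1\beta\Big\{\frac{3(1+\omega)}\beta+\omega\Big\}\le\frac{131}{\beta^4}.\qquad\square$$
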